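\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Non-linear nodes on signed random factor graphs:\\ stable encoders cannot approach the Shannon bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-linear gates were introduced into sparse-graph data compression in order to combine near-optimal distortion with encoding by message passing. This leaves an enormous freedom of design, and one may hope that suitable gates bring message passing arbitrarily close to the Shannon bound. We prove that no choice of gates achieves this for stable encoders, those whose output changes in a vanishing fraction of its bits, on average, when one source bit is flipped. The source is binary and unbiased. Each node reads uniformly random variables through random signs, and its gate is drawn independently from an arbitrary distribution of Boolean functions of any fixed arity. At every rate between $0$ and $1$, the distortion of a stable encoder exceeds the Shannon bound by a positive constant which depends on the rate alone. The constant is not explicit. The proof shows that closing the gap would force the cavity equations to be degenerate to all orders, and that a Griffiths-type singularity forbids this.
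\end{abstract}

\maketitle

\section{Introduction}

Sparse random graphs provide excellent codebooks for lossy compression. With parity gates, the optimal distortion tends to the Shannon bound as the number of inputs per gate grows~\cite{wmm}. The difficulty is to find a good codeword. Ciliberti, M\'ezard and Zecchina~\cite{cmz} proposed to keep the random graph and to replace parities by non-linear gates, and they reported good results for a message passing encoder with six inputs per gate. Their work raises a question of principle: can the gates be chosen so that message passing approaches the Shannon bound? Structured graphs do allow efficient encoding near the bound, provably for trellis and polar codes~\cite{structured} and numerically for spatially coupled codes~\cite{amv}. On random graphs, the known lower bounds for optimal encoding vanish at large degree~\cite{dwr}. The algorithmic barriers that we know of~\cite{cgpr,jmss,zssj} concern particular gates, at large density or large arity, and they leave room for a better design. Here we obtain a barrier at every rate which is uniform over all gates.

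The closest results concern linear channel codes under belief propagation. Approaching capacity requires a perfect matching of the two node updates~\cite{mmu}, which for Raptor codes fixes the fraction of nodes of degree two~\cite{es}. Kudekar and Urbanke~\cite{ku} recently proved that LDPC ensembles with regular checks cannot achieve this matching on the binary symmetric channel. In our problem the gates are arbitrary, and so is the rule followed by the algorithm.

The source is a string of $M=\lfloor\alpha N\rfloor$ independent uniform bits $x_a=\pm1$, where $\alpha>1$. It is compressed to $\s\in\{\pm1\}^N$, at rate $1/\alpha$. The distortion $D$ is the fraction of source bits that are reconstructed wrongly. The Shannon bound $D_{Sh}\in(0,1/2)$ solves $1-H_2(D_{Sh})=1/\alpha$. Equivalently,
\[
\alpha\,\phi(\theta)=\log2,\qquad \theta=1-2D_{Sh},\qquad \phi(z)=\tfrac12\sum_\pm(1\pm z)\log(1\pm z).
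\]

\subsection{The code}

A \emph{gate ensemble} is any probability distribution on functions $\{\pm1\}^K\to\{\pm1\}$, with $K$ finite and independent of $N$. Gates may ignore some inputs, so mixtures of arities are allowed. Each node $a$ independently draws a gate from the ensemble, $K$ uniform indices $i_1,\dots,i_K$, and $K$ uniform signs $s_1,\dots,s_K$. The decoder reconstructs $x_a$ as the value $f_a(\s)$ of this gate at $(s_1\s_{i_1},\dots,s_K\s_{i_K})$.

This is the construction of~\cite{cmz}, with inputs negated at random as in random $K$-SAT. The signs make no difference for parities, or when every node draws its own uniformly random balanced truth table. For a fixed list of truth tables they are an assumption, and our proof uses it.

\subsection{Encoding}

An encoder maps the code, the source word and a random seed to a word $\s$. We call it \emph{stable} if flipping one uniformly chosen source bit, with the same code and seed, changes $o(N)$ bits of $\s$ in expectation.

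\begin{theorem}\label{main}
For every $\alpha>1$ there is $\delta>0$ such that, for every gate ensemble and every stable encoder of the above code,
\[
\Prob(D\le D_{Sh}+\delta)\longrightarrow0\qquad\text{as }N\to\infty .
\]
\end{theorem}

Any algorithm that performs $o(\log N)$ rounds of message passing is stable, since a source bit then reaches $N^{o(1)}$ variables on average. This includes belief or survey propagation interleaved with local decimation rules, within that total number of rounds. The encoder may also spend unlimited time on the code before it sees the source. The theorem does not apply to Gaussian elimination, and we do not know whether the fully sequential decimation of~\cite{cmz} is stable. The random graph is essential: a concatenation of long blocks has a stable encoder and gates of bounded arity, and it approaches $D_{Sh}$.

Section~\ref{sec:formalism} reduces Theorem~\ref{main} to a statement about cavity equations, which is proved in Section~\ref{sec:nodes}. The letters $c,C$ denote positive constants that may change from line to line.

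\section{The general formalism}\label{sec:formalism}

We need limits of gate ensembles, so let $f$ be a random function $\{\pm1\}^{\mathbb N}\to[-1,1]$. We identify it with its multilinear extension $f(m)=\sum_S\hat f_S\prod_{i\in S}m_i$. We call $f$ \emph{centred} if $\hat f_S=0$ for $|S|\le1$. Write $f=A_i+m_iB_i$, where $A_i$ and $B_i$ do not depend on $m_i$. Then $|A_i|+|B_i|\le1$. For a multilinear $g$ put
\[
|g|_*^2=\sum_S2^{-|S|}|\hat g_S|^2,\qquad I_i(g)=\sum_{S\ni i}2^{-|S|}|\hat g_S|^2 .
\]
Thus $\sum_iI_i(f)\le1$ and $|B_i|_*^2=2I_i(f)$.

A variable sends a magnetization $m=\tanh H$, and a node sends a bias $u=\tanh h$. Let the $m_i$ be independent with a symmetric law $\pi$, and let $x$ be a uniform sign. The node update produces the symmetric measure $\nu=\mathcal R\pi$ on $[-\theta,\theta]$ given by
\begin{equation}\label{node}
\nu(G)=\alpha\,\E\sum_i(1+\theta xA_i)\,G\Big(\frac{\theta xB_i}{1+\theta xA_i}\Big)
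\end{equation}
for even $G$ with $G(0)=0$. We extend it by the convention $\nu(1)=0$. If $\pi(m^2)\le1/2$ then $\sum_i\E B_i^2\le\E\|f\|_2^2$, so $\nu(u^2)$ is finite.

In the variable update, a uniform spin $\s$ receives a Poisson family of biases of intensity $(1+\s u)\nu(du)$. With $H=\sum h$, the law of $\tanh H$ is denoted by $\mathcal Q\nu$. It is determined, also for infinite $\nu$, by
\begin{equation}\label{variable}
\E[e^{\mathrm iyH}\mid\s=1]=\exp\nu(\cos yh-1+\mathrm iu\sin yh).
\end{equation}
The cavity equation is $\pi=\mathcal Q\mathcal R\pi$. For centred $f$ it has the trivial solution $m=0$.

\begin{theorem}\label{isolated}
For every $\alpha>0$, $\theta\in(0,1)$ and centred random $f$, there is $c>0$ such that no solution of the cavity equation has $0<\pi(m^2)<c$.
\end{theorem}

\begin{proposition}\label{reduction}
Suppose that Theorem~\ref{main} fails at $\alpha$. Then there is a centred random $f$ such that, for every small $q>0$, the cavity equation at $\theta=1-2D_{Sh}$ has a solution with $q/10\le\pi(m^2)\le3q$.
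\end{proposition}

These two statements imply Theorem~\ref{main}. The rest of this section proves the proposition. We are given $\delta_n\to0$, gate ensembles $f^{(n)}$, and stable encoders which reach $D_{Sh}+\delta_n$ with probability bounded below along a subsequence of $N$. We pass to further subsequences freely.

\subsection{Encoding: pairs of good words}

Fix $n$ for the moment, and put
\[
W_x(\s)=2^{-N}\prod_a\big(1+\theta x_af_a(\s)\big),\qquad
\xi(q)=\sum_k\xi_kq^k=\E\sum_S\hat f_S^2\,q^{|S|}.
\]
Call $\s$ \emph{good} for $x$ if $W_x(\s)\ge e^{-\eps N}$, where $\eps=3\alpha\delta_n\log\frac{1+\theta}{1-\theta}$. For large $N$, every word of distortion at most $D_{Sh}+2\delta_n$ is good. Because of the signs, $\E f_a(\s)f_a(\s')=\xi(q)$ whenever the overlap $\s\cdot\s'/N$ equals $q$.

Let $x'$ agree with $x$ in $bN$ prescribed places and be independent of it elsewhere. Let $\mathcal E(q,b)$ be the event that some good word for $x$ and some good word for $x'$ have overlap $q\ge0$. There are at most $4^Ne^{-N\phi(q)}$ pairs with this overlap. Markov's inequality, applied to the sums of $W_x(\s)W_{x'}(\s')$ and of its square root, gives
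\begin{align}
N^{-1}\log\Prob(\mathcal E)&\le2\eps-\phi(q)+b\theta^2\xi(q),\label{first}\\
N^{-1}\log\Prob(\mathcal E)&\le\eps+\log2-\phi(q)-c\,(1-\xi(q)).\label{second}
\end{align}
For (\ref{second}), note that every node, shared or not, contributes a factor at most $1-\frac12(1-\sqrt{1-\theta^2})(1-\xi(q))$.

\begin{lemma}\label{path}
If $0<q<1$ and $3\eps<\phi(q)$, there are $q_N\to q$ and $b_N\le\alpha$ with $\Prob(\mathcal E(q_N,b_N))\ge e^{-o(N)}$.
\end{lemma}

\begin{proof}
We use the path argument of the overlap gap method~\cite{gs,gjw}. Consider the reversible chain on triples (code, seed, $x$) that resamples one random source bit per step. By stability and Cauchy--Schwarz on the variable degrees, one step changes $D$ by $o(1)$ in expectation. Averaging over thresholds, we find $\delta'\in[\delta_n,2\delta_n]$ such that the chain leaves $\mathcal A=\{D\le D_{Sh}+\delta'\}$ in one step with probability $o(1)$.

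Restrict the kernel to steps within $\mathcal A$ that change at most $\zeta_NN$ output bits, with $\zeta_N\to0$ slowly. This is a self-adjoint operator $\mathcal K$, and $\langle1,\mathcal K1\rangle=1-o(1)$ for the normalized measure on $\mathcal A$. For even $T=O(N)$, Jensen's inequality gives $\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T=e^{-o(N)}$.

Take $T/N$ so large that, up to an exponentially small probability, at most $\eps N$ bits are never resampled. By (\ref{first}), it is exponentially unlikely that the first and last outputs are good and have overlap at least $q$. With probability $e^{-o(N)}$, therefore, all outputs are good and their overlap with the first one passes within $2\zeta_N$ of $q$. There are only polynomially many values for the time of passage, the overlap and the number of untouched bits.
\end{proof}

From now on in this section, $o(1)$ refers to $N\to\infty$ followed by $n\to\infty$. By (\ref{second}) and the lemma, $1-\xi(1-\zeta)\le C\zeta\log(1/\zeta)+o(1)$ for each small $\zeta$. We combine this with Bourgain's theorem~\cite{bourgain}, in the following form (Theorem 4.3 of~\cite{kn}).

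\emph{For every $\beta>0$ and every sufficiently small $\zeta>0$ there is $K'$ such that any Boolean $f$ with $\sum_S(1-\zeta)^{|S|}\hat f_S^2\ge1-\zeta^{2/3}$ is within $\beta$ in $L^2$ of a function of $K'$ inputs.}

By Markov's inequality the hypothesis fails with probability at most $C\zeta^{1/3}\log(1/\zeta)+o(1)$. Order the inputs of each gate by decreasing $I_i$, which does not change the code, so that $I_i\le1/i$. Subsets of the $K'$ inputs which contain an index above $K''$ then carry Fourier weight at most $K'2^{K'}/K''$. Hence the laws of $f^{(n)}$ are tight in $L^2(\{\pm1\}^{\mathbb N})$. Let $f$ be a limit in law. The values $\xi(q)$ and $\xi_k$ converge to those of $f$.

\subsection{Statistical analysis: the planted model}

In the planted model, $\s^*$ is uniform and there are $bN$ nodes, with $x_a=f_a(\s^*)$ with probability $(1+\theta)/2$. We also observe $y_i=\gamma\s_i^*+\sqrt\gamma z_i$, with $z_i$ standard Gaussian. Let
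\[
Z=\sum_\s W_x(\s)\,e^{\sum_i(y_i\s_i-\gamma/2)},\qquad F(b,\gamma)=N^{-1}\E\log Z\ge0 .
\]
Define $Z_q$ and $F_q$ by restricting the sum to overlap $q_N$ with $\s^*$, as in~\cite{fp}. Fix $q$, and let $b=b_N$ be given by Lemma~\ref{path}. We claim that
\begin{equation}\label{transfer}
F(\alpha,0)\le o(1),\qquad F_q(b,0)\ge-o(1).
\end{equation}
This is a planting argument in the style of~\cite{ac}. The planted law of $(\s^*,x)$ has density $2^NW_x(\s^*)$ with respect to the uniform law. Under the uniform law, $\E Z=1$, so with probability bounded below there is a good word and $Z\le e^{\eps N}$. The planted probability of $Z\le e^{\eps N}$ is therefore at least $e^{-\eps N-o(N)}$. Changing one node changes $\log Z$ by at most $\log\frac{1+\theta}{1-\theta}$, and the law of $Z$ given $\s^*$ does not depend on $\s^*$. The bounded differences inequality gives $F(\alpha,0)\le\eps+C\sqrt\eps+o(1)$, with $C$ independent of the gates.

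Similarly, by Lemma~\ref{path}, the sum $Z_q$ computed from $x'$ is at least $e^{-\eps N}$ with planted probability at least $e^{-\eps N-o(N)}$. Its mean logarithm is thus at least $-o(1)N$. By Jensen's inequality, deleting the nodes where $x'$ is independent of $x$ cannot decrease this mean. This proves (\ref{transfer}).

We now make the number of nodes Poisson, at a cost $O(N^{-1/2})$ in the free energies. Let $\langle\cdot\rangle$ be the Gibbs average and $\bar v=N^{-1}\sum_i\langle\s_i\rangle^2$. The overlap $q_{12}$ of two replicas has $\langle q_{12}\rangle=\bar v$, and all its moments are non-negative. Averaging over a fresh node $a$, we get $\E_a\langle f_a\rangle^2=\langle\xi(q_{12})\rangle\ge\xi_0+\xi_1\bar v+\xi_2\bar v^2$. Bayes' rule and Gaussian integration by parts give
\begin{equation}\label{dF}
\partial_\gamma F=\tfrac12\E\bar v,\qquad
\partial_bF=\E\phi(\theta\langle f_a\rangle)\ge\tfrac{\theta^2}2\,\E(\xi_0+\xi_1\bar v+\xi_2\bar v^2).
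\end{equation}
For the restricted measure we use instead $\log(1+z)\le z-0.3z^2$, valid for $|z|<1$. With $\bar v_q$ the restricted analogue of $\bar v$, this gives
\begin{equation}\label{dFq}
\partial_\gamma F_q=q_N-\tfrac12\E\bar v_q,\qquad
\partial_bF_q\le\theta^2\big(\xi(q_N)-0.3\,\xi_2\,\E\bar v_q^2\big).
\end{equation}

The limit $f$ is centred. Indeed, estimate $\s_i^*$ by the sum over adjacent nodes of $x_a$ times the coefficient of $\s_i$ in $f_a$. Its first two moments show that $\E\bar v\ge b'\theta^2\xi_1/(1+b'\theta^2\xi_1)-o(1)$ at density $b'$. Then (\ref{transfer}) and (\ref{dF}) force $\xi_0=\xi_1=0$ in the limit.

By (\ref{first}), $q^2/2\le b\theta^2\xi(q)+o(1)$. Since $q$ is arbitrary, the limit has $\beta:=\theta^2\xi_2>0$. We also get $b\ge1/2-o(1)$. Take $q\le1/6$ so small that $\xi(q)\le1.05\,\xi_2q^2$ in the limit.

The main step is to trade nodes for side information, along the segment
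\[
(b-s,\ \gamma_0+2.4\,\beta qs),\qquad0\le s\le s_n .
\]
Here $\gamma_0$ is uniform in $[0,N^{-1/2}]$, and $s_n\to0$ so slowly that the errors in (\ref{transfer}) are $o(s_n)$. By (\ref{dFq}),
\[
\frac{dF_q}{ds}\ge\beta\,\E\big[1.35\,q^2-1.2\,q\bar v_q+0.3\,\bar v_q^2\big]-o(1)\ge0.15\,\beta q^2-o(1).
\]
Since $F\ge F_q$ and $F(b,0)\le F(\alpha,0)$, the average of $dF/ds$ over the segment obeys the same lower bound. On the other hand, by (\ref{dF}),
\[
\frac{dF}{ds}\le\beta\,\E\big[1.2\,q\bar v-\bar v^2/2\big]+o(1).
\]
The bracket never exceeds $0.72q^2$, and it is at most $0.12q^2$ outside $[q/10,3q]$. Hence, for uniform $s$ and large $n$,
\begin{equation}\label{middle}
\Prob\big(q/10\le\bar v\le3q\big)\ge1/30 .
\end{equation}

Finally, $b=\alpha-o(1)$. Let $\gamma_1=o(1)$ be the largest value of $\gamma$ used. As $\E\bar v$ increases with the observations, it is at least $q/300$ at $(b',\gamma_1)$ for all $b'\ge b$. By (\ref{dF}), $F(\alpha,\gamma_1)\ge c\beta q^2(\alpha-b)$, whereas $F(\alpha,\gamma_1)\le F(\alpha,0)+\gamma_1/2=o(1)$.

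\subsection{The cavity equation}

It remains to run the cavity argument for a posterior measure~\cite{cavity}. Fix $n$. Let $\Sigma$ be the posterior covariance matrix and $\hat\pi$ the symmetrized empirical law of the $\langle\s_i\rangle$. Since $\partial_\gamma\E\bar v=N^{-1}\E\sum_{ij}\Sigma_{ij}^2$, averaging over $\gamma_0$ gives $\E\|\Sigma\|_{op}^2\le N^{3/2}$.

Delete $y_1$ and the nodes adjacent to variable $1$. The new posterior has a density with respect to the old one which is bounded by a tight random variable $\Delta$. Its covariance has norm at most $\Delta\|\Sigma\|_{op}$, and the same quantity bounds the squared Euclidean shift of the mean. So $\hat\pi$ is asymptotically unchanged. Moreover, any fixed number of uniformly chosen spins are asymptotically independent, because $\sum_i\mathrm{Cov}(\s_i,g)^2$ is at most the covariance norm when $|g|\le1$.

Given the remaining data, $\s^*$ follows the new posterior, and the deleted nodes form a Poisson family whose other inputs are uniform. Thus $\langle\s_1\rangle$ has conditional law $\mathcal T\hat\pi$ up to a vanishing error. Here $\mathcal T$ is the map $\mathcal Q\mathcal R$ for $f^{(n)}$ at density $b-s$, with the Gaussian observation added to $H$. For even continuous $G$ put $\Theta=\hat\pi(G)-\mathcal T\hat\pi(G)$. Exchangeability of the variables gives
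\[
\E\Theta^2=\E\big[\big(G(\langle\s_1\rangle)-\mathcal T\hat\pi(G)\big)\Theta\big]\longrightarrow0 .
\]
By (\ref{middle}) and compactness we obtain, for each large $n$, an exact fixed point with $\pi(m^2)\in[q/10,3q]$. Its density tends to $\alpha$ and its $\gamma$ tends to $0$ as $n\to\infty$.

For smooth $G$ the summand of (\ref{node}) is $B_i^2$ times a smooth function of $(A_i,B_i)$. When $\pi(m^2)\le1/2$, the linear maps $f\mapsto A_i$ and $f\mapsto(B_i)_i$ are contractions in $L^2$. We may therefore approximate the gates by their averages over all but finitely many inputs, uniformly on compact subsets of $L^2$. This shows that (\ref{node}) and (\ref{variable}) are jointly continuous in $\pi$ and in the law of $f$. Letting $n\to\infty$ proves Proposition~\ref{reduction}.

\section{Non-linear nodes}\label{sec:nodes}

We now prove Theorem~\ref{isolated}. Suppose that there are non-trivial solutions with $\pi(m^2)\to0$. We shall see that the Bethe free energy then vanishes to all orders along a formal curve. At a high order $k$, variables of large degree make a contribution governed by the Lee--Yang zero~\cite{ly} of $\cosh H$ at $\mathrm i\pi/2$. This is the mechanism of a Griffiths singularity~\cite{griffiths}. A node with $\theta<1$ contributes exponentially less, whatever its gate, and cannot cancel it.

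\subsection{The formal solution}

Put $v_l=\pi(m^{2l})$, $w_l=\nu(u^{2l})$ and
\[
\lambda_l=\alpha\,\E\sum_{i\ne i'}(\theta\hat f_{ii'})^{2l}\le\theta^{2l-2}\lambda_1 .
\]
Bonami's inequality~\cite{odonnell} conditionally on the $|m_i|$, followed by Minkowski's inequality, shows that a homogeneous multilinear $g$ of degree $d$ satisfies
\begin{equation}\label{hyper}
\|g(m)\|_n\le(\sqrt n\,\|m\|_n)^d\,\|\hat g\|_2\qquad(n\ge2).
\end{equation}
Let $B_i'$ be the linear part of $B_i$. Then $w_l^{1/2l}$ is the $L^{2l}$ norm, for the measure $\alpha\E\sum_i$, of
\[
\theta B_i(1+\theta xA_i)^{1/(2l)-1}=\theta B_i'+O\big(|B_i'A_i|+|B_i-B_i'|\big).
\]
The error has norm $O(\|m\|_{2l}^2)$ by the same argument, since $A_i$ and $B_i-B_i'$ start at degree two and the conditional norms of $B_i'$ are $O(|B_i|_*)$. Also, $\alpha\E\sum_i(\theta B_i')^{2l}$ equals $\lambda_lv_l$ plus a polynomial in lower moments.

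At a variable, adding a bias $u$ increases $m^{2l}$ on average by $u^{2l}$. The error is $O(m^2u^2)$ if $l=1$ and $O(m^2u^{2l-2}+m^{2l-2}u^2)$ otherwise. Switching on $\nu$ gradually, during which the moments increase, gives $v_1=w_1+O(v_1w_1)$ and $v_l=w_l+O(v_1w_{l-1}+v_{l-1}w_1)$. We conclude that $\lambda_1=1$. Then $\lambda_l\le\theta^2$ for $l\ge2$, and induction on $l$ gives $v_l,w_l=O(v_1^l)$.

For a functional $\chi$ of the field write $\tilde\chi(G)=\chi(G/\cosh)$. The joint density of biases $h_1,\dots,h_n$ carries the factor $\cosh(\sum h_i)/\prod\cosh h_i$, so the variable update is a convolution exponential:
\begin{equation}\label{conv}
\tilde\pi=\exp_*\tilde\nu .
\end{equation}
Taylor expansion of (\ref{node}) and (\ref{conv}) gives formal series $w_l=R_l(v)$ and $v_l=Q_l(w)$. Give $v_l$ and $w_l$ the weight $l$. The series start at weight $l$, and their linear parts are $\lambda_lv_l$ and $w_l$. By (\ref{hyper}) and the moment bounds, truncation at weight $n$ leaves an error $O(v_1^{n+1})$. The sums over $i$ converge because each term contains two factors from $B_i$.

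Since $\lambda_l<1$ for $l\ge2$, the equations with $l\ge2$ have a unique solution in formal series $v_l(t)=O(t^l)$ with $v_1=t$. By induction on the order, it is the asymptotic expansion of our true solutions. These exist for a sequence $t\to0$, so the equation with $l=1$ also holds to all orders. We have obtained a formal solution
\[
\pi=\delta_0+\sum_{j\ge1}t^j\pi_j,\qquad\nu=\sum_{j\ge1}t^j\nu_j .
\]
Here $\pi_j$ and $\nu_j$ are even distributions supported at $0$, which we call \emph{jets}, involving at most $2j$ derivatives. They satisfy $\pi_j(1)=\nu_j(1)=0$, and $\pi_j(m^2)=0$ for $j\ge2$.

Let $\Gamma(H)=\phi(\tanh H)\cosh H$ and $\Phi(\pi)=\E\phi(\theta f(m))$. The Bethe free energy is the formal series
\[
U(\pi,\nu)=\alpha\Phi(\pi)+\tilde\nu(\Gamma)-(\exp_*\tilde\nu)(\Gamma)-(\pi\otimes\nu)(\phi(mu)).
\]
Its gradient vanishes on the formal solution, by the identities
\begin{gather}
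\tfrac12\sum_\pm\phi(\theta A\pm\theta mB)=\phi(\theta A)+\E_x(1+\theta xA)\,\phi\Big(\frac{m\theta B}{1+\theta xA}\Big),\nonumber\\
\tfrac12\sum_\pm\frac{\Gamma(H\pm h)}{\cosh H\cosh h}=\phi(m)+\phi(u)-\phi(mu).\label{dual}
\end{gather}
Hence $U=0$ there. Truncating both arguments at order $\lfloor k/2\rfloor$ changes $U$ only by $O(t^{k+1})$; this is Wigner's $2n+1$ rule. Taking the coefficient of $t^k$ and using (\ref{dual}), we find
\begin{equation}\label{wigner}
[t^k]\big(\exp_*\tilde\nu^{\le k/2}\big)(\Gamma)=\alpha[t^k]\Phi(\pi^{\le k/2})+(\tilde\pi_{k/2}*\tilde\nu_{k/2})(\Gamma),
\end{equation}
where the last term is absent for odd $k$. We shall find a $k$ for which (\ref{wigner}) is false.

\subsection{The leading coefficients}

The numbers $\mu_l=\pi_l(m^{2l})$ are the even moments of any weak limit $X$ of $m/\sqrt{v_1}$. Likewise $\omega_l=\nu_l(u^{2l})=\alpha\E\sum_i(\theta B_i'(X))^{2l}$. Put $\Psi_l=\mu_l/(2l)!$ and $\Lambda_l=\omega_l/(2l)!$. Their generating functions satisfy
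\begin{equation}\label{tower}
\Psi=e^\Lambda,\qquad\Lambda(z)=\alpha\,\E\sum_i\Big(\prod_{i'\ne i}\Psi(\theta^2\hat f_{ii'}^2z)-1\Big).
\end{equation}
Write $\ell_k=\log(k+2)$.

\begin{lemma}\label{leading}
(i) For every $\eta>0$ the sequence $\Psi_k^{1/k}\ell_k^\eta$ is unbounded.

(ii) There is $C_0\ge1$ such that $|\tilde\nu_j(H^{2l})|/(2l)!\le\Lambda_j\,(j+1)^{C_0(j-l)}$ for $0\le l\le j$.
\end{lemma}

\begin{proof}
(i) By (\ref{tower}), $\Psi_{nj}\ge\Lambda_j^n/n!$ and $\Lambda_j\ge\lambda_j\Psi_j\ge c^j\Psi_j>0$. For fixed $d$ and all multiples $j$ of $d$, this gives $\Lambda_j\ge(c_dj^{-1/d})^j$. With $k=j2^j$ we get $\Psi_k^{1/k}\ge c_d'(\log k)^{-1/d}$. Take $d>1/\eta$.

(ii) Move the linear terms of (\ref{tower}) to the left. This shows that $\Lambda$ is majorized coefficientwise by $z/2+C(e^\Lambda-1-\Lambda)$, so it has a positive radius of convergence. Thus $c^l(2l-1)!!\le\omega_l\le\mu_l\le(Cl)^{2l}$. Both sequences are log-convex. Comparing the indices $l$ and $2l$, we see that their successive ratios lie between $c$ and $Cl^4$.

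For a family of series $T_l$, let $T_{l,d}$ be the part of weight $l+d$ with its coefficients replaced by their absolute values. Call the family \emph{tame} at $\mu$ if $T_{l,d}(\mu)\le(l+d)^{Cd}\,T_{l,0}(\mu)$.

The family $R$ is tame at $\mu$. To see this, let $d\ge1$ and $n=2(l+d)$, and expand $(\theta B_i)^{2l}(1+\theta xA_i)^{1-2l}$ into homogeneous factors. There are at most $n^{Cd}$ terms of degree $n$, counted with multiplicity. In each of them the factors other than $B_i'$ have total degree at most $4d$. Take absolute values of the Fourier coefficients, evaluate at $X$, and use H\"older's inequality with exponent $n$. Apply (\ref{hyper}) to these factors and, if necessary, to two factors $B_i'$. The term is then at most $n^{Cd}I_i(f)\big(1+\E_X(\theta B_i')^n\big)$. Summation gives $n^{Cd}(\alpha+\omega_{l+d})\le n^{Cd}\omega_l$.

The family $Q$ is tame at $\omega$. It consists of three maps. The first passes from the basis $u^{2l}$ to the basis $h^{2l}/\cosh h$, and the third passes back. Their entries $(l,l+d)$ are at most $C(4l+4d)^d$, by Cauchy's estimate at radius $(4l+4d)^{-1/2}$. The second expresses moments by cumulants, which preserves the weight, and multiplies them by $e^{\tilde\nu(1)}$, whose part of weight $d$ is at most $(Cd)^{2d}$ at $\omega$. Compositions of tame families are tame, because an excess weight $d$ can be shared among at most $l+d$ factors in at most $(l+d)^d$ ways. In particular $T=Q\circ R$ is tame, say with exponent $C_1\ge1$.

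Let $(l)_g=l(l+1)\cdots(l+g-1)$. We claim that, for large $C_2$,
\begin{equation}\label{excess}
|\pi_{l+g}(m^{2l})|\le\mu_l\,C_2^g\,(l)_g^{C_1+1}.
\end{equation}
This is clear if $g=0$ or $l=1$. We use induction on $g$ and then on $l$, in the equation $v_l=T_l(v)$. The ratio $\prod_i(l_i)_{g_i}/(\sum l_i)_{\sum g_i}$ is the probability of a given sequence of draws from a P\'olya urn. These ratios have sum at most $1$ over the ways of sharing $g$. Each is at most $1-1/\sum l_i$ if $g\ge1$ and there are at least two factors.

Measured in units of the right side of (\ref{excess}), the non-linear terms of weight $l$ thus contribute at most $(1-\lambda_l)(1-1/l)$. Since $(l)_d\ge((l+d)/6)^d$, the terms of higher weight contribute at most
\[
\sum_{d\ge1}\frac{(l+d)^{C_1d}}{C_2^d\,(l)_d^{C_1+1}}\le\frac{1-\theta^2}l .
\]
The total is at most $1-\lambda_l$, which proves (\ref{excess}). Applying $R$ and the change of basis gives $|\tilde\nu_j(H^{2l})|\le\omega_j(j+1)^{C(j-l)}$, and (ii) follows.
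\end{proof}

\subsection{Large orders at a function node}

For a jet $\chi$ put $\|\chi\|=\sup_l|\tilde\chi(H^{2l})|$. Suppose that $G$ is analytic and bounded by $1$ in $|H|<r$. Cauchy's estimate gives
\begin{equation}\label{cauchy}
|\pi_j(G)|\le4jr^{-2j}\|\pi_j\|\quad(r\le1),\qquad|\chi(G)|\le C_r\|\chi\|\quad(r>1).
\end{equation}
Let $0<\eta\le1/2$ and $a_j=(2j)!\,\ell_j^{-\eta j}$. In this subsection we assume, possibly after rescaling $t$, that
\begin{equation}\label{hyp}
\|\pi_j\|\le a_j\qquad(1\le j\le k).
\end{equation}
The constants here do not depend on $\eta$ or on the rescaling, and $o(\cdot)$ refers to $k\to\infty$. Given $r\le2$, set $\tau=\ell_k^\eta(er/2k)^2$. Stirling's formula and $\ell_k/\ell_j\le k/j$ give, for $1\le j,p\le k$,
\begin{equation}\label{stirling}
a_j\Big(\frac{rj}k\Big)^{-2j}\le4\sqrt j\,\Big(\frac{\ell_k}{\ell_j}\Big)^{\eta j}\tau^{-j},\qquad
\tau^{-k}\le a_kr^{-2k},\qquad
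\frac{a_pa_{k-p}}{a_k}\le\Big(\frac{2p}k\Big)^{3p/2}.
\end{equation}
Note also that $(\ell_k/\ell_j)^j$ is at most $e^{k-j}$, and is $e^{o(k)}$ uniformly in $j\le k$.

The first lemma controls an unbounded number of inputs.

\begin{lemma}\label{products}
Assume (\ref{hyp}). Truncate $\pi$ at an order $j_0\le k$ with $(rj_0/k)^2(\ell_k/\ell_{j_0})^\eta\le1-c$, and let it act on each $m_i$ independently. For $p\le k$ and non-zero complex multilinear polynomials $g_s$ without constant term,
\[
\Big|[t^p]\,\pi^\otimes\Big(\prod_sg_s\Big)\Big|\le\tau^{-p}\prod_sC|g_s|_*\Big(k^{-1/4}+\max_i\big(I_i(g_s)/|g_s|_*^2\big)^{1/4}\Big),
\]
where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
For $j\le j_0$, the number $y_j=(rj/k)^2(\ell_k/\ell_j)^\eta$ is at most $1-c$ and at most $4(j/k)^{3/2}$. By (\ref{cauchy}) and (\ref{stirling}),
\[
\sum_{l\le j\le j_0}|\pi_j(m^{2l})|\,\tau^j\le C^l\sum_{l\le j\le j_0}j^{3/2}y_j^l(1-c)^{j-l}\le(Cl/k)^{3l/2}.
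\]
We may therefore take absolute values of all coefficients, extract $\tau^{-p}$, and replace $m_i$ by $Ck^{-3/4}Y_i$. Here the $Y_i$ are independent and symmetric, with $\E Y^{2l}=(3l/2)!$.

We need a moment bound of the type found in~\cite{gk}. If $4$ divides $n$, then
\[
\|a+bY\|_n^4\le(a^2+Cnb^2)^2+Cn^3b^4 .
\]
Indeed, the coefficient of $a^{n-2l}b^{2l}$ in $\E(a+bY)^n$ is at most $C^ln^{2l}l^{-l/2}$. In $(a^4+2Cna^2b^2+Cn^3b^4)^{n/4}$, with a larger $C$, one obtains this much by choosing $b^4$ exactly $\lfloor l/2\rfloor$ times and $a^2b^2$ at most once. Write $g=\sum_iY_ig^{(i)}$, where $g^{(i)}$ depends on the earlier variables. Adding one variable at a time and using Minkowski's inequality, we get
\[
\|g\|_n^2\le Cn\sum_i\|g^{(i)}\|_n^2+Cn^{3/2}\Big(\sum_i\|g^{(i)}\|_n^4\Big)^{1/2}.
\]
For $g$ homogeneous of degree $d$, induction gives $\|g\|_n\le(Cn^{3/4})^d|g|_*$. One more application improves this to
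\[
\|g\|_n\le(Cn^{3/4})^d\big(n^{-1/4}|g|_*+\max_iI_i(g)^{1/4}|g|_*^{1/2}\big).
\]
Now split each $g_s$ into homogeneous parts. Only products of total degree at most $2k$ contribute, so H\"older's inequality applies with exponent $4\lceil k/d\rceil$ for a factor of degree $d$. This factor then carries the constant $(Cd^{-3/4})^d$, which is summable over $d$.
\end{proof}

The second lemma is where $\theta<1$ is decisive. With $n_\pm=1+\theta x(A\pm B)$ and principal logarithms, put
\[
\psi_l(A,B)=\E_x\Big[\sqrt{n_+}\sqrt{n_-}\,\Big(\frac{\log n_+-\log n_-}2\Big)^{2l}\Big]-\mathbf 1_{l=0}.
\]
Then (\ref{node}) reads $\tilde\nu(H^{2l})=\alpha\E\sum_i\psi_l(A_i,B_i)$. The function $\psi_l$ is even in $B$ and vanishes at $B=0$.

\begin{lemma}\label{zerofree}
There are $\kappa<1$, $r_1\in(1,3/2)$, $r_2\in(\pi/2,2)$ and $c,C>0$, depending only on $\theta$, with the following properties. Let $f$ be centred, with finitely many inputs, and let $m_i=\tanh H_i$ with $H_i$ complex.

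(i) If $\sum|H_i|\le r_1$, then $\psi_l$ is analytic and bounded by $C\kappa^l$ within distance $c$ of each $(A_i,B_i)$.

(ii) If $\sum|H_i|\le r_2$ and $\max|H_i|\le1$, then $\phi$ is analytic and bounded by $C$ within distance $c$ of $\theta f(m)$.
\end{lemma}

\begin{proof}
With $\s$ uniform, $1+\theta xf(m)=\E_\s[(1+\theta xf(\s))e^{H\cdot\s}]/\E_\s e^{H\cdot\s}$.

(i) First let $\sum|H_i|\le1$. The image $\Omega$ of the closed unit disc under the exponential is convex, and it contains the disc $|z-1|\le1-1/e$. The denominator $\E\cosh(H\cdot\s)$ lies in the smaller disc $|z-1|\le\cosh1-1$. Since $f$ is centred, $1+xf$ remains a probability density when input $i$ is fixed to $\pm1$. The numerator of $n_\pm$ is therefore $\theta$ times a point of $\Omega$ plus $1-\theta$ times the denominator. It stays in a compact subset of the interior of $\Omega$, where the logarithm has modulus at most some $\sqrt\kappa<1$. This persists, with a larger $\kappa<1$, under small changes of the radius and of $(A,B)$.

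(ii) We use a half-plane argument, as in~\cite{barvinok}. Let $b=\mathrm{Im}\,H$. The numerator and denominator both have the form $\E[We^{\mathrm ib\cdot\s}]$ with $(1-\theta)e^{-2}\le W\le2e^2$. Their real parts are at least
\[
(1-\theta)e^{-2}\prod_i\cos b_i-2e^2(r_2-\pi/2),
\]
and $\prod\cos b_i\ge e^{-\sum b_i^2}\ge e^{-2}$. For $r_2$ close to $\pi/2$, the ratio stays in a compact subset of $\mathbb C\setminus(-\infty,0]$.
\end{proof}

By the maximum principle, (i) also holds for $\psi_l/B^2$, with other constants. Let $L$ be the linear part of the node update, so that $L\chi(1)=0$ and $L\chi(m^{2l})=\lambda_l\chi(m^{2l})$. Then $\widetilde{L\chi}(H^{2l})$ is the value of $\chi$ on $\alpha\E\sum_{i\ne i'}\psi_l(0,\hat f_{ii'}\tanh H)$. This function is $O(\kappa^l)$ in $|H|\le r_1$ and vanishes to order $2l$ at the origin. Hence
\begin{equation}\label{linear}
|\widetilde{L\chi}(H^{2l})|\le C\kappa^l\sup_{l'\ge l}|\tilde\chi(H^{2l'})| .
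\end{equation}

\begin{lemma}\label{gate}
Under (\ref{hyp}), uniformly in $l$,
\[
|[t^k]\Phi(\pi^{\le k/2})|\le e^{o(k)}a_kr_2^{-2k},\qquad
|(\tilde\nu_k-\widetilde{L\pi_k})(H^{2l})|\le o(1)\,\kappa^la_k .
\]
\end{lemma}

\begin{proof}
It suffices to prove uniform bounds for a single gate with finitely many inputs, since the Taylor coefficients pass to the limit by (\ref{hyper}).

\emph{The bound on $\Phi$.} Call input $i$ strong if $I_i(f)>\iota$, where $\iota$ is a small constant. There are at most $1/\iota$ strong inputs. Fix their orders $j_i\le k/2$, and let $p=k-\sum j_i$. Take $r=r_2$, and let the strong fields range over $|H_i|\le rj_i/k$.

Write $f=f^0+g$, where $f^0$ is the average of $f$ over the other inputs and $g$ is regarded as a polynomial in those inputs. Cauchy--Schwarz gives $|g|_*\le C$ and $I_i(g)\le C\iota$. Here $C$ does not depend on $\iota$, because the product of $1+2|m_i|^2$ over the strong inputs is bounded. Expand $\phi(\theta f^0+\theta g)$ in powers of $g$, using Lemma~\ref{zerofree}(ii). For small $\iota$ and large $k$, Lemma~\ref{products} bounds the coefficient of $t^p$ by $\tau^{-p}$ times a convergent geometric series. By (\ref{cauchy}) and (\ref{stirling}), each strong input contributes a factor $e^{o(k)}\tau^{-j_i}$. There are at most $(k+1)^{1/\iota}$ choices of the orders, and the first bound follows.

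\emph{Terms of $\nu_k$ with a dominant input.} Suppose that input $i'$ has order $k-p$, with $p<\eps_1k$ and $\eps_1<1/2$. The terms with $p=0$ make up $L\pi_k$. For $p\ge1$, write $A_i=g_0+m_{i'}g_2$ and $B_i=g_1+m_{i'}z$. The polynomials $g_0,g_1,g_2$ and $z-\hat f_{ii'}$ have no constant term. Consider
\[
\Theta(g_0,g_1,g_2,z)=\pi_{k-p}\big(\psi_l(g_0+mg_2,\,g_1+mz)\big).
\]
Apply Lemma~\ref{zerofree}(i) to the gates $z\s_i\s_{i'}$, and then (\ref{cauchy}) at radius $r_1$. This shows that $\Theta$ is analytic and $O(\kappa^la_{k-p})$ when the $g$'s are near $0$ and $z$ is near $[-1,1]$.

The function $\Theta$ is even in each of the pairs $(g_1,z)$ and $(g_2,z)$, and it vanishes when either pair does. Therefore
\[
\Theta=z^2\Theta_1+zg_1g_2\Theta_2+g_1^2g_2^2\Theta_3,
\]
where the $\Theta_s$ obey the same bound. Expand them about $(0,0,0,\hat f_{ii'})$; only degrees up to $2p$ matter. Apply Lemma~\ref{products} with $p$ in place of $k$ and $j_0$, and with $r=1/2$. The result is at most $C^p\kappa^la_pa_{k-p}\big(|z|_*^2+I_i(f)I_{i'}(f)\big)$. The last bracket has a bounded sum over $i,i'$. By (\ref{stirling}), the sum over $1\le p<\eps_1k$ is $o(1)\kappa^la_k$ if $\eps_1$ is small.

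\emph{The other terms of $\nu_k$.} Now all orders are at most $(1-\eps_1)k$. Choose $r\in(1,r_1]$ with $r(1-\eps_1)<1$. Repeat the argument for $\Phi$, expanding $\psi_l/B^2$ by Lemma~\ref{zerofree}(i). The two remaining factors $B_i$ contribute $CI_i(f)$, which is summable. The total is at most $\kappa^le^{o(k)}a_kr^{-2k}=o(1)\kappa^la_k$.
\end{proof}

\subsection{Large orders at a variable}

We first note that all jets with $\chi(1)=\chi(m^2)=0$ satisfy
\begin{equation}\label{resolvent}
\|\chi\|\le C\|\chi-L\chi\| .
\end{equation}
Indeed, by (\ref{linear}) there is $l_0$ such that the coordinates $\tilde\chi(H^{2l})$ with $l\ge l_0$ are at most $2\|\chi-L\chi\|$. The map $\chi\mapsto(\chi-L\chi,\chi(1),\chi(m^2))$ is bounded. It is injective on the finite-dimensional space of the remaining coordinates, because $\lambda_l\ne1$ for $l\ge2$. This gives (\ref{resolvent}).

By Lemma~\ref{leading}(i), the sequence $(\|\pi_j\|/a_j)^{1/j}$ is unbounded for every $\eta$. We fix $\eta$ below. Take a large $k$ at which this sequence exceeds all its earlier values. Rescale $t$ so that (\ref{hyp}) holds with $\|\pi_k\|=a_k$. Equation (\ref{wigner}) and Lemma~\ref{leading}(ii) are invariant under this rescaling.

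By (\ref{conv}), $\tilde\pi_k$ is a sum of convolutions of $\tilde\nu_j$'s. Call an order $j$ large if $j>J=k^{1/(3C_0)}$. For large orders, Lemma~\ref{gate} and (\ref{linear}) give
\begin{equation}\label{large}
|\tilde\nu_j(H^{2l})|\le C\kappa^la_j .
\end{equation}
We separate three kinds of terms.

\emph{No large order.} Let $P_p=[t^p]\exp_*\tilde\nu^{\le J}$ and $b_p=P_p(H^{2p})$. The leading coefficients are positive, so $0\le b_p\le\|\pi_p\|\le a_p$ for $p\le k$. By Lemma~\ref{leading}(ii), the polynomial $\tilde\nu_j(e^{sH})$ is majorized by $\Lambda_j(s^2+\sqrt k)^j$ when $j\le J$. Multiplying these bounds, we get
\begin{equation}\label{small}
|P_p(H^{2p-2g})|\le b_p\binom pg\frac{(2p-2g)!}{(2p)!}\,k^{g/2}\le b_p\,k^{g/2}\min\{(2p)^{-g},1/g!\}.
\end{equation}
In particular $\|P_k\|=b_k$.

\emph{One order close to $k$.} The terms containing the order $k-p$, with $1\le p<\eps_2k$, sum to $\tilde\nu_{k-p}*\tilde\pi_p$. Use (\ref{large}) and Cauchy's estimate with radii $(1\pm\sqrt\kappa)/2$. The corresponding norm is at most $C^pa_pa_{k-p}$. Fix $\eps_2<1-\pi/4$ so small that, by (\ref{stirling}), the sum over $p$ is $o(a_k)$.

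\emph{Other large orders.} Let $G$ be analytic and bounded by $1$ in $|H|<r$, where $r\le2$. Consider the terms
\[
\frac1{n!}\,(\tilde\nu_{j_1}*\dots*\tilde\nu_{j_n}*P_p)(G),\qquad n\ge1,\quad j_i>J,\quad rj_i/k\le1-\eps_2,\quad p+\sum j_i=k .
\]
We claim that their absolute values sum to at most
\begin{equation}\label{rest}
e^{-cJ}a_kr^{-2k}.
\end{equation}
Apply Cauchy's estimate to $G(H_0+\dots+H_n)$, giving radius $rj/k$ to a factor of order $j$. By (\ref{large}) and (\ref{stirling}), a large order $j$ contributes at most
\[
Cj^{3/2}\big(\kappa_0(4C_0)^\eta\big)^j\tau^{-j},\qquad\kappa_0=\max\{\kappa,(1-\eps_2)^2\}<1,
\]
since $\ell_k/\ell_j\le4C_0$. The factor $P_p$ contributes at most $C\sqrt k\,e^{2\eta(k-p)}\tau^{-p}$. To see this, use the first bound in (\ref{small}) if $p\ge k/2$, and otherwise the second, which costs $e^{4\sqrt k}\le e^{\eta(k-p)}$. Neither $\kappa_0$ nor $C_0$ depends on $\eta$, so we can fix $\eta$ with $\kappa_1=\kappa_0(4e^2C_0)^\eta<1$. The sum is then at most
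\[
C\sqrt k\,\tau^{-k}\Big(\exp\sum_{j>J}Cj^{3/2}\kappa_1^j-1\Big),
\]
which proves (\ref{rest}).

We use (\ref{rest}) twice. First take $r=1$ and $G=H^{2l}$. Together with the previous estimates and Lemma~\ref{gate}, it gives $\|\pi_k-L\pi_k\|\le b_k+o(a_k)$. Since $\|\pi_k\|=a_k$, inequality (\ref{resolvent}) yields $b_k\ge ca_k$.

Next consider $\Gamma=H\sinh H-\cosh H\log\cosh H$. It is analytic and bounded in $|H|<\pi/2$, and it satisfies $\Gamma''-\Gamma=1/\cosh H$. The poles at $\pm\mathrm i\pi/2$ show that the coefficient $\Gamma_l$ of $H^{2l}$ has $|\Gamma_l|\asymp l^{-2}(\pi/2)^{-2l}$ for large $l$. In particular $|\Gamma_{k-g}|\le C^g|\Gamma_k|$, and (\ref{small}) gives
\[
|P_k(\Gamma)|=(1+o(1))\,b_k|\Gamma_k|\ge ck^{-2}a_k(\pi/2)^{-2k}.
\]
The other terms on the left of (\ref{wigner}) have all their orders at most $k/2$. By (\ref{rest}) with $r=\pi/2$, they total $O(e^{-cJ})\,a_k(\pi/2)^{-2k}$. The last term on the right obeys the same bound, by Cauchy's estimate with both radii $\pi/4$ and by (\ref{large}). Finally, the term with $\Phi$ is at most $e^{o(k)}a_kr_2^{-2k}$, and $r_2>\pi/2$. Thus (\ref{wigner}) fails for our large $k$. This contradiction proves Theorem~\ref{isolated}, and with it Theorem~\ref{main}.

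\medskip

In summary, on a signed random factor graph the choice of gates cannot bring a stable encoder to the Shannon bound, although optimal encoding approaches it. The obstruction comes from the variable nodes, so closing the gap requires a change in the random construction or an unstable algorithm. The size of the best possible gap remains open, because our use of compactness gives no numerical value. So does the question of whether non-linear gates make it smaller than mixtures of parities do.

\end{document}
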